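# Counting the facets of finite master cyclic group polyhedra generated by $n$-step mixed integer rounding functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The values of an $n$-step mixed integer rounding (MIR) function on a cyclic group of order $N$ sometimes define a facet of the master cyclic group polyhedron. We count the facets that arise as the parameters range over all admissible real values. For every nonzero right-hand side, fixed $\varepsilon>0$, large $N$ and $11\le n\le N^{1/2-\varepsilon}$, there are $N^{\Theta(n^2)}$ of them. For $n\ge\sqrt N/10+6$ there are $2^{\Omega(N)}$, and almost all of these require $\Omega(\sqrt{N/\log N})$ steps. In contrast, parameters with a polynomially bounded common denominator give only $2^{O(\log^2N)}$ facets.

*Keywords:* Integer programming; Mixed integer rounding; Group problem; Polyhedra; Facet

## 1. Introduction

The group polyhedra of Gomory (1969) are a classical source of cutting planes for integer programs. For the cyclic group $C_N=\{0,\frac1N,\dots,\frac{N-1}N\}$ and an integer $0<r<N$, the *finite master cyclic group polyhedron* is

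$$P(C_N,\tfrac rN)=conv\Big\{x\in\mathbb Z_+^{N-1}:\sum_{j=1}^{N-1}\tfrac jN x_j\equiv\tfrac rN \bmod 1\Big\}.$$

Gomory and Johnson (1972a,b) showed that the number of facets grows exponentially with $N$, and related these facets to those of the infinite group problem. Parametric families of facets appear in Aráoz et al. (2003) and Dash and Günlük (2006).

Kianfar and Fathi (2009) introduced the $n$-step mixed integer rounding (MIR) functions, which are two-slope facets of the infinite group problem. Kianfar and Fathi (2010) showed that their values on $C_N$ define facets of $P(C_N,\frac rN)$ when the parameters are multiples of $\frac1N$, and also in many cases where the breakpoints are not in $C_N$. The case $n=2$ is due to Dash and Günlük (2006). Later, Köppe and Zhou (2018) proved that every non-trivial facet of $P(C_N,\frac rN)$ is the restriction of some two-slope facet of the infinite problem. Their functions are built from the given facet and are not confined to the $n$-step family. They also showed that a restriction which misses breakpoints need not be a facet.

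In this paper we ask how much is gained by letting the breakpoints leave the group. How many facets of $P(C_N,\frac rN)$ do the $n$-step MIR functions generate altogether?

Since there are $n$ parameters, one might expect $N^{O(n)}$ facets, with nothing new after about $\log_2N$ steps. This is true for parameters that are multiples of $\frac1N$ (Remark 1), but it fails in general. For large $N$ and $11\le n\le N^{1/2-\varepsilon}$, we show that the number is $N^{\Theta(n^2)}$. It is exponential in $N$ once $n\ge\sqrt N/10+6$, and an exponential number cannot be reached with $o(\sqrt{N/\log N})$ steps.

Section 2 reviews the $n$-step MIR functions. Section 3 constructs the facets, Section 4 proves the upper bound, and Section 5 contains concluding remarks.

## 2. Background

Let $\alpha=(\alpha_1,\dots,\alpha_n)$ be a positive real vector with $1/\alpha_1\in\mathbb N$. For $u\in\mathbb R$ put
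$$u^{(0)}=u,\qquad k_i(u)=\lfloor u^{(i-1)}/\alpha_i\rfloor,\qquad u^{(i)}=u^{(i-1)}-\alpha_ik_i(u).$$
For a right-hand side $b$, let $\tau_i=\lceil b^{(i-1)}/\alpha_i\rceil$ and $T_i=\prod_{l>i}\tau_l$. For $0\le m<n$, let $I_m$ be the set of $u$ for which $m+1$ is the first index $i$ with $u^{(i)}\ge b^{(i)}$. Let $I_n$ be the set of $u$ with no such index.

**Definition 1** (Kianfar and Fathi, 2009). Suppose that $b^{(i)}>0$ for $1\le i\le n$ and $\tau_i\alpha_i\le\alpha_{i-1}$ for $2\le i\le n$. The *positive $n$-step MIR function* is
$$g_+^{\alpha,b}(u)=\frac{\alpha_1\delta(u)/T_1-u^{(1)}}{\alpha_1-b^{(1)}},\qquad
\delta(u)=\begin{cases}T_1,&u\in I_0,\\ \sum_{i=2}^{m+1}T_ik_i(u)+T_{m+1},&u\in I_m,\ 0<m<n,\\ \sum_{i=2}^{n}T_ik_i(u)+u^{(n)}/b^{(n)},&u\in I_n.\end{cases}\tag{1}$$
The *negative* function is $g_-^{\alpha,b}(u)=g_+^{\alpha,-b}(-u)$, whenever the latter is defined.

We identify a non-trivial facet $\sum_j\pi_jx_j\ge1$ with the vector $\pi$. Subscripts are read modulo $N$, and $\pi_0=0$.

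**Theorem 1** (Gomory, 1969). *The non-trivial facets of $P(C_N,\frac rN)$ are the vertices of*
$$\Pi=\{\pi\in\mathbb R_+^{N-1}:\ \pi_i+\pi_j\ge\pi_{i+j},\ \ \pi_j+\pi_{r-j}=1\ \text{ for all } i,j\}.$$

**Theorem 2** (Kianfar and Fathi, 2009). *Every $n$-step MIR function defines a facet of the infinite group problem with right-hand side $b$.*

Such facets are nonnegative, subadditive and symmetric (Gomory and Johnson, 1972a). Hence the vector $\pi_j=g_\pm^{\alpha,r/N}(j/N)$ always lies in $\Pi$. We denote by $\mathcal F_n(N,r)$ the set of vertices of $\Pi$ that have this form.

Appending $\alpha_{n+1}=\alpha_n$ does not change (1), so $\mathcal F_n\subseteq\mathcal F_{n+1}$. Also, (1) has period 1 in $u$ and in $b$, and
$$g_+^{\alpha/t,\,b}(u)=g_+^{\alpha,\,tb}(tu)\qquad(t\in\mathbb N).\tag{2}$$
Taking $t=N-1$ shows that the negative functions add nothing to $\mathcal F_n$. Taking $t$ prime to $N$ shows that $|\mathcal F_n(N,r)|$ is unchanged when $r$ is multiplied by a unit modulo $N$.

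We will use another description of (1). Let $\langle s\rangle=\min\{1,\max\{0,s\}\}$. An *$n$-step staircase* is a function
$$\Psi(s)=\frac1{\tau_2\cdots\tau_n}\sum_{k_2=0}^{\tau_2-1}\cdots\sum_{k_n=0}^{\tau_n-1}\Big\langle\frac{s-k_2\alpha_2-\dots-k_n\alpha_n}{\beta}\Big\rangle,\tag{3}$$
where $\tau_i\in\mathbb N$, $0<\beta<\alpha_n$, and $\tau_i\alpha_i\le\alpha_{i-1}$ for $i\ge3$. For $n=1$ it is $\langle s/\beta\rangle$ with $\beta>0$. Its *length* is $\beta+\sum_i(\tau_i-1)\alpha_i$.

The *$(\tau,\gamma)$-repetition* of $\Psi$ is $\frac1\tau\sum_{l=0}^{\tau-1}\Psi(s-l\gamma)$. It is a staircase with one more step if $\gamma\ge\tau_2\alpha_2$, or if $\gamma>\beta$ in the case $n=1$.

**Lemma 1.** *Let $\Psi$ be an $n$-step staircase of length $b$, with $n\ge2$ and $\tau_2\alpha_2\le1$. Then $\alpha=(1,\alpha_2,\dots,\alpha_n)$ satisfies Definition 1, and $g_+^{\alpha,b}(u)=(\Psi(u)-u)/(1-b)$ for $0\le u<1$.*

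**Proof.** Put $\beta_i=\beta+\sum_{l>i}(\tau_l-1)\alpha_l$. Downward induction gives $0<\beta_i<\alpha_i$. Hence $b^{(i)}=\beta_i$ and $\lceil b^{(i-1)}/\alpha_i\rceil=\tau_i$, so Definition 1 applies.

The terms of (3) with given $k_2,\dots,k_i$ rise from 0 to 1 inside the interval of length $\beta_i$ that starts at $k_2\alpha_2+\dots+k_i\alpha_i$. Thus the terms rise one after another, in lexicographic order. Counting those that have risen by $u$, and adding the one still rising if $u\in I_n$, gives $T_1\Psi(u)=\delta(u)$. □

**Remark 1.** Suppose that all ratios $\alpha_i/\alpha_1$ are multiples of $1/D$, where $D\in\mathbb N$. By (2), such parameters give at most $ND^{n-1}$ vectors. A step $i\ge2$ with $\tau_i=1$ can be deleted without changing (3), and every other step has $\alpha_i\le\alpha_{i-1}/2$. So $1+\log_2D$ steps suffice. All $D\le N^{O(1)}$ together therefore give only $N^{O(\min\{n,\log N\})}$ facets. Lemma 1 of Kianfar and Fathi (2010) falls under the case $D=N$.

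## 3. Using $n$-step MIR functions to generate many facets

In this section we embed a four-dimensional box in the group and let successive steps remove thin layers from it. The layers are removed in $2p$ rounds. The first $p$ rounds make it possible to address $p$ slices of the box separately. Each of the last $p$ rounds then makes a free choice in each slice, for a total of $p^2$ choices.

Throughout the section,
$$N\ge10^4,\qquad q=\lfloor\sqrt N/10\rfloor,\qquad p\in\mathbb N,\quad p\le q/5.$$

We may assume that $N/2\le r\le5N/6$. Indeed, let $N'$ be the order of $r/N$. A unit modulo $N'$ in $[N'/2,5N'/6]$ is given by $1$ if $N'=2$, by $(N'+1)/2$ if $N'$ is odd, by $N'/2+1$ if $4\mid N'$, and by $N'/2+2$ otherwise. Units modulo $N'$ lift to units modulo $N$, so (2) applies.

### 3.1. The construction

Let $V$ be the set of integer points $v=(x,h,y,k)$ with $0\le x,y\le2q-1$ and $0\le h,k\le2$. Define $\hat V$ in the same way, but with $-1\le y\le2q$. Let $v^*=(2q-1,2,2q-1,2)$, and call $v^*-v$ the *mirror image* of $v$.

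Choose $a_1\in\{2q+2,2q+3\}$ so that $r'=\frac12\big(r-(2q-1)(a_1+1)\big)$ is an integer. Put
$$a_2=\lfloor(r'-1)/4\rfloor,\qquad a_3=r'-a_2,\qquad J(v)=y+a_1x+a_2h+a_3k.$$
We have $(2q-1)(a_1+1)\le2qa_1\le5q^2$ and $r\ge50q^2$, so $a_2>5q^2$. Also $a_3\le5N/16+1$. Hence
$$J(v^*)=r,\qquad 2q+2\le a_1,\qquad 2qa_1<a_2,\qquad 3a_2<a_3,\qquad 3a_3<N.\tag{4}$$

Thus $J$ is injective on $V$, and $J(V)$ consists of $18q$ blocks of $2q$ consecutive integers. The block containing $J(v)$ has $\iota(v)=x+2qh+6qk$ blocks to its left. For $0\le\iota\le18q$, *gap $\iota$* is the set of integers in $[-2,N]\setminus J(V)$ with exactly $\iota$ blocks to their left. Every gap has at least two elements.

For $0\le d\le p$, let $\kappa_d(v)=1$ if $x-dh\ge q-d$, and $\kappa_d(v)=0$ otherwise. For $1\le d\le p$, let $\chi_d=\kappa_d-\kappa_{d-1}$. Then $\chi_d$ equals $1$ if $(x,h)=(q-d,0)$, equals $-1$ if $(x,h)=(q-1+d,2)$, and is $0$ elsewhere.

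The free choices are integers $\omega_{m,d}$, for $p\le m\le2p$ and $1\le d\le p$, such that
$$\omega_{p,d}=0,\qquad 2\le\omega_{m,d}-\omega_{m-1,d}\le\lfloor q/p\rfloor\quad(p<m\le 2p).\tag{5}$$
Define integer-valued functions $\rho_0,\dots,\rho_{4p}$ on $\hat V$. Let $\rho_0=y$. For $1\le m\le p$ let
$$\rho_{2m-1}=x-mh,\qquad\rho_{2m}=y-mk,$$
and for $p<m\le2p$ let
$$\rho_{2m-1}=x-mh-q\kappa_0-\sum_{d=1}^p(q-d)\chi_d,\qquad\rho_{2m}=y-mk-\sum_{d=1}^p\omega_{m,d}\chi_d.$$
Put $M_i=\rho_i(v^*)$. With $m=\lceil i/2\rceil$, this equals $q-1-2m$ if $i$ is odd and $m>p$, and $2q-1-2m$ otherwise. In particular $M_i\ge1$. Finally, define
$$G_{4p+1}=\kappa_0,\qquad G_i=\Big\langle\frac{\rho_i+G_{i+1}}{M_i+1}\Big\rangle\quad(0\le i\le4p).\tag{6}$$
This recursion is a truncated analogue of the sequential-merge operation of Dey and Richard (2010).

**Lemma 2.** *There is a $(5p+6)$-step staircase $\Phi$ of length $r$, with $\tau_2\alpha_2\le N$, that equals $\iota/(18q)$ on gap $\iota$ and satisfies*
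$$\Phi(J(v))=\frac{\iota(v)+G_0(v)}{18q}\qquad(v\in\hat V).\tag{7}$$

**Proof.** For $i=4p+1,\dots,1$ we construct a formal linear combination $\sigma_i$ of $x,h,y,k,\kappa_0,\dots,\kappa_p$ and a staircase $\Psi_i$ of length $\sigma_i(v^*)$, such that $G_i(v)=\Psi_i(\sigma_i(v))$ on $V$. We start with $\sigma_{4p+1}=\kappa_0$ and $\Psi_{4p+1}(s)=\langle s\rangle$. At each stage, $K$ is a new number that is sufficiently large in terms of all previous choices.

Suppose first that $i$ is even or $i>2p$. Let $\sigma_i=K\rho_i+\sigma_{i+1}$, and let $\Psi_i$ be the $(M_i+1,K)$-repetition of $\Psi_{i+1}$. Its length is $\sigma_i(v^*)$. The term $\Psi_{i+1}(\sigma_i(v)-lK)$ equals $1$ for $l<\rho_i(v)$, equals $G_{i+1}(v)$ for $l=\rho_i(v)$, and equals $0$ for $l>\rho_i(v)$. The average over $0\le l\le M_i$ is $G_i(v)$.

Observe that
$$\rho_{2p+1}=x-(p+1)h-\kappa_0-\dots-\kappa_{p-1}-(q-p)\kappa_p.$$
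So for large $K$, every $\kappa_d$ has a negative coefficient in $\sigma_{2p+1}$.

Now suppose that $i=2m-1$ with $m\le p$, so that $M_i+1=2(q-m)$. The coefficient of $\kappa_m$ in $\sigma_{i+1}$ is the same as in $\sigma_{2p+1}$; call it $-w<0$. Let
$$\sigma_i=K\rho_i+\sigma_{i+1}+w\kappa_m.$$
Obtain $\Psi_i$ from $\Psi_{i+1}$ by a $(q-m,K)$-repetition followed by a $(2,(q-m)K+w)$-repetition. The second one gives a staircase because $w\ge0$.

The $l$-th copy of $\Psi_{i+1}$ is now shifted by $lK$ if $l<q-m$, and by $lK+w$ otherwise. For $l=\rho_i(v)$ this shift is $lK+w\kappa_m(v)$. The same argument as before gives $\Psi_i(\sigma_i(v))=G_i(v)$, and the length is $\sigma_i(v^*)$.

At the end, $\Psi_1$ has $5p+1$ steps and $\sigma_1=\ell_xx+\ell_hh+\ell_yy+\ell_kk-w_0\kappa_0$ with $w_0>0$. Define
$$\Phi(s)=\frac1{|V|}\sum_{v\in V}\Psi_1\big(K(s-J(v))+\sigma_1(v)\big).$$
With $\gamma=a_1-\ell_x/K$, this function arises from $\Psi_1(Ks)$ by the five repetitions
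$$(2q,\,1-\ell_y/K),\quad(q,\gamma),\quad(2,\,q\gamma+w_0/K),\quad(3,\,a_2-\ell_h/K),\quad(3,\,a_3-\ell_k/K).$$
By (4), for large $K$ it is a staircase with $\tau_2\alpha_2\le N$, and its length is $J(v^*)=r$.

At an integer $j$, the term of $v$ equals $1$, $G_1(v)$ or $0$ according as $J(v)<j$, $J(v)=j$ or $J(v)>j$. Since $|V|=2q\cdot18q$ and $G_0=\langle(y+G_1)/(2q)\rangle$, the stated values follow. □

Apply Lemma 1 to $\Phi(Nu)$. It shows that the vector $\pi^\omega$ given by
$$\pi^\omega_j=\frac{N\Phi(j)-j}{N-r}\qquad(-2\le j\le N)\tag{8}$$
is generated by a $(5p+6)$-step MIR function. In particular, $\pi^\omega\in\Pi$.

### 3.2. The facet property

For $0\le i\le4p+1$, let
$$S_i=\{v\in\hat V:\ 0\le\rho_l(v)\le M_l\text{ for all }l<i\}.$$
Put $\lambda_l=\prod_{j=0}^{l}(M_j+1)^{-1}$, with $\lambda_{-1}=1$. By (6),
$$G_0=\sum_{l<i}\lambda_l\rho_l+\lambda_{i-1}G_i\quad\text{on }S_i.\tag{9}$$
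Also by (6), $G_i(v)=0$ if $\rho_i(v)<0$, or if $\rho_i(v)=0=G_{i+1}(v)$. In particular,
$$G_i(v)=0\quad\text{if }\kappa_0(v)=0\text{ and }\rho_l(v)\le0\text{ for all }l\ge i.\tag{10}$$

A point of $S_i$ is *low at stage $i$* if $\rho_i<0$ there, or, when $i=4p+1$, if $\kappa_0=0$ there. A point is *special* if it lies in $S_{2p+1}$ and some $\chi_d$ is nonzero at it. All other points of $\hat V$ are *ordinary*.

Taking mirror images replaces $\kappa_d$ by $1-\kappa_d$ and $\rho_i$ by $M_i-\rho_i$. It therefore preserves each $S_i$ and the set of special points. For every $v\in\hat V$, either $v$ or its mirror image is low at some stage.

To describe the sets $S_i$, let $z=(q,0)$ and
$$R(m,M)=\{(s+mh,h)\in\mathbb Z^2:\ 0\le s\le M,\ 0\le h\le2\}.$$
Put $R_m=R(m,2q-1-2m)$ and $R'_m=R(m,q-1-2m)$. Let $X_m=R_m$ for $m\le p$, and $X_m=R'_m\cup(z+R'_m)$ for $m>p$.

**Lemma 3.**

*(a) For $p\le m\le2p$, every $\kappa_d$ equals $0$ if $(x,h)\in R'_m$, and equals $1$ if $(x,h)\in z+R'_m$. Both of these sets lie in $R_p$.*

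*(b) For $1\le m\le 2p$ we have $S_{2m}=X_m\times R_{m-1}$, and for $0\le m\le 2p$ we have $S_{2m+1}=X_m\times R_m$, provided that special points are disregarded when $m>p$.*

**Proof.** Let $d\le p\le m$. On $R'_m$ we have $x\le q-1-m(2-h)<q+d(h-1)$. On $z+R'_m$ we have $x\ge q+mh\ge q+d(h-1)$. This gives the values of $\kappa_d$. The inclusions in (a) are immediate for $m=p$, and follow for larger $m$ from $R(m,M)\subseteq R(m-1,M+2)$.

The same nesting gives (b) for $m\le p$. Now let $m>p$, and consider an ordinary point of $S_{2p+1}$. All $\chi_d$ vanish at it. So the constraint on $\rho_{2m}$ says that $(y,k)\in R_m$, and the constraint on $\rho_{2m-1}$ says that $(x,h)-\kappa_0z\in R'_m$. By (a), the latter means $(x,h)\in X_m$. □

**Lemma 4.** *For every $\omega$ satisfying (5), the vector $\pi^\omega$ defines a facet of $P(C_N,\frac rN)$.*

**Proof.** Suppose that $\pi^\omega\pm f\in\Pi$. By Theorem 1 it suffices to show that $f=0$. We have $f_0=f_r=0$ and $f_j+f_{r-j}=0$. By (8), for integers $j,j',j+j'$ in $[-2,N]$,
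$$\Phi(j)+\Phi(j')=\Phi(j+j')\quad\Longrightarrow\quad f_j+f_{j'}=f_{j+j'}.\tag{11}$$

Write $f(v)=f_{J(v)}$, so that $f(v^*-v)=-f(v)$. Call a relation $v+v'=v''$ *tight at stage $i$* if

- all three points lie in $S_i$,
- $G_i(v)+G_i(v')=G_i(v'')$, and
- when $i>2p+1$, every $\kappa_d$ is additive on the relation.

All $\rho_l$ with $l<i$ are then additive on the relation. So (7), (9) and (11) give $f(v)+f(v')=f(v'')$.

*Step 1: the gaps.* Since $\Phi(-1)=0$ and $\Phi=1$ on $[r,N]$, we have $f_{j-1}=f_j+f_{-1}$ for $r<j\le N$. As $f_r=f_N=0$, it follows that $f_{-1}=0$. By (11), $f$ then has a constant value $\phi(\iota)$ on gap $\iota$, and $\phi(0)=\phi(18q)=0$.

Let $v,v',v+v'\in V$ have $y=0$. The integers $J(v)-1$ and $J(v')-1$ and their sum lie in gaps $\iota(v)$, $\iota(v')$ and $\iota(v)+\iota(v')$, respectively. So (11) applies, and we obtain
$$\phi(\iota(v))=x\phi(1)+h\phi(2q)+k\phi(6q).$$
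The map $j\mapsto r-j$ gives $\phi(\iota)+\phi(18q-\iota)=0$. Taking $\iota=6q$, $2q$ and $1$ in turn yields $3\phi(6q)=0$, $3\phi(2q)=0$ and $2q\phi(1)=0$. Hence $f$ vanishes on all gaps.

*Step 2: the ordinary points.* We show by induction on $i$ that $f$ vanishes at the ordinary points that are low at stage $i$, and hence at their mirror images. The case $i=0$ follows from Step 1.

Assume the claim for some $i\le4p$. Put $m=\lceil i/2\rceil$, $M=M_i$, $c=(m,1)$ and $e=(1,0)$. Call $(x,h)$ the *active pair* if $i$ is odd, and $(y,k)$ if $i$ is even. Write $[a,a']$ for the point whose active pair is $a$ and whose other pair is $a'$. Let $O=\{0,z\}$ if $i$ is odd and $m>p$, and let $O=\{0\}$ otherwise.

By Lemma 3, an ordinary point that is low at stage $i+1$ has the form $[a,a']$ with $a\in O+R(m,M)$. Among points of this form, being low depends only on $a'$. Fix such an $a'$. Then $G_{i+1}[a,a']=0$ for every $a\in O+R(m,M)$. By (10), also $G_{i+1}[c,0]=G_{i+1}[c+e,0]=0$.

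For $o\in O$, consider the following relations. In (D), $c'\in\{c,c+e\}$ and both $a$ and $a+c'$ lie in $o+R(m,M)$.

| | Relation | Stage | Values of $G$ at that stage |
|---|---|---|---|
| (A) | $[c-e,0]+[c,0]=[2c-e,0]$ | $i$ | $0,\ 0,\ 0$ |
| (B) | $[c-e,0]+[o,a']=[o+c-e,a']$ | $i$ | $0,\ 0,\ 0$ |
| (C) | $[c+e,0]+[Me,a']=[c+(M+1)e,a']$ | $i$ | $\frac1{M+1},\ \frac M{M+1},\ 1$ |
| (D) | $[c',0]+[a,a']=[a+c',a']$ | $i+1$ | $0,\ 0,\ 0$ |

We check that they are tight. For $i\ge1$, the active pairs in (A)–(C) lie in $O+R(m-1,M+2)$, so the points lie in $S_i$ by Lemma 3. For $i=0$ they lie in $\hat V=S_0$. The points in (D) lie in $S_{i+1}$.

In each relation, all $\kappa_d$ vanish at the first summand. If $i$ is even, the other two points have the same $(x,h)$. If $i$ is odd and $m>p$, they have the same values $\kappa_d$ by Lemma 3(a). So the $\kappa_d$ are additive whenever this is required.

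The first and last points in (A) and (B) are ordinary and have $\rho_i=-1$. By induction, $f$ vanishes at them, so $f[c,0]=0$ and $f[o,a']=0$. Put $\theta=f[c+e,0]$. By (D), $f[o+se+tc,a']$ is independent of $t$ and increases by $\theta$ when $s$ increases by one. Thus
$$f[o+se+tc,a']=s\theta\qquad(0\le s\le M,\ 0\le t\le2).$$
The last point in (C) is ordinary and has $\rho_i=M+1$, so its mirror image is low at stage $i$. Therefore (C) gives $\theta+M\theta=0$. Hence $\theta=0$, which completes the induction. So $f$ vanishes at all ordinary points.

*Step 3: the special points.* Up to mirror images, these are the points $(q-d,0,y,k)$ with $1\le d\le p$ and $(y,k)\in R_p$. Fix $d$, and write $\omega_m=\omega_{m,d}$ and $F(y,k)=f(q-d,0,y,k)$.

At these points $\kappa_0=0$. For $m>p$ we have $\rho_{2m-1}=0$ and
$$\rho_{2m}=y-mk-\omega_m\le M_{2m},$$
because $\omega_m\ge2(m-p)$. For $p<m\le2p$ let
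$$Z_m=\{(y,k)\in\mathbb Z^2:\ 0\le k\le2,\ \ (m-1)k+\omega_{m-1}\le y\le mk+\omega_m\}.$$
We have $Z_m\subseteq R_p$, since $\omega_m\le q$ and $4p<q$. The corresponding special points lie in $S_{2m}$, and $G_{2m}$ vanishes at them by (10).

The ordinary points $(0,0,m-1,1)$ and $(0,0,m,1)$ also lie in $S_{2m}$, and $G_{2m}$ and all $\kappa_d$ vanish at them. Adding either one within $Z_m$ is therefore a relation tight at stage $2m$, and it leaves $F$ unchanged.

These two moves connect $Z_m$. Every point with $k\ge1$ is reached from a point with smaller $k$, and neighbouring points $(y,0)$ and $(y+1,0)$ both lead to $(y+m,1)$. Moreover, $Z_m$ and $Z_{m+1}$ share $(\omega_m,0)$. So $F$ is constant on $\bigcup_mZ_m$, which contains $(0,0)$.

To find the constant, use
$$(0,0,p-1,1)+(q-d,0,0,0)=(q-d,0,p-1,1).$$
All three points lie in $S_{2p}$ and have $G_{2p}=0$, so the relation is tight at stage $2p$. The first and last have $\rho_{2p}=-1$ and are thus ordinary. Hence $F(0,0)=0$.

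Finally, the special points with $y\ge2pk+\omega_{2p}$ lie in $S_{4p+1}$. Adding the ordinary point $(0,0,1,0)$ within this set is tight at stage $4p+1$. So there $F(y,k)=F(2pk+\omega_{2p},k)=0$.

The gaps and $J(V)$ cover all residues modulo $N$, so $f=0$. □

**Theorem 3.** *Let $N\ge10^4$, $0<r<N$ and $q=\lfloor\sqrt N/10\rfloor$. For every integer $p$ with $1\le p\le q/5$,*
$$|\mathcal F_{5p+6}(N,r)|\ \ge\ \big(\lfloor q/p\rfloor-1\big)^{p^2}.$$

**Proof.** The right-hand side counts the arrays (5). By Lemmas 1, 2 and 4, it remains to show that different arrays $\omega,\omega'$ give different vectors.

Let $m$ be the first round in which they differ, say $\omega_{m,d}<\omega'_{m,d}$. The two constructions have the same numbers $M_l$, and the same $\rho_l$ for $l<2m$. The point $(q-d,0,\omega'_{m,d},0)$ lies in their common set $S_{2m}$. At this point $G_{2m}=0$ for $\omega'$, by (10). For $\omega$ we have $\rho_{2m}\ge1$, so $G_{2m}>0$. By (7)–(9), $\pi^\omega\ne\pi^{\omega'}$. □

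**Example 1.** Let $N=10^6$ and $p=20$. For every $r$, the 106-step MIR functions generate at least $4^{400}>10^{240}$ facets. By Remark 1, parameters that are multiples of $1/N$ give at most $N^{20}=10^{120}$ facets, however many steps are used.

## 4. An upper bound on the number of facets generated

The ratios $\alpha_{i-1}/\alpha_i$ are unbounded, so we first reduce each step modulo a lattice, in the manner of the nearest-plane rounding of Babai (1986). We then count sign patterns, as is done for threshold functions (Cover, 1965). We use the standard fact that $H$ affine functions on a space of dimension at most $d$ realize at most $(H+1)^d$ patterns of the signs "$\ge0$" and "$<0$".

**Theorem 4.** *For $0<r<N$ and $1\le n\le N$,*
$$|\mathcal F_n(N,r)|\le(4N)^{(n+1)(3n+4)}.$$

**Proof.** It suffices to consider positive functions. Given $\alpha$, define vectors in $\mathbb R^{N-1}$ by $s_0(j)=j$ and $s_i(j)=(j/N)^{(i)}/\alpha_i$ for $i\ge1$. Let $\zeta_i$ be the integer vector with entries $k_i(j/N)$. Then
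$$s_i=A_is_{i-1}-\zeta_i\in[0,1)^{N-1},$$
where $A_1=1/(N\alpha_1)$ and $A_i=\alpha_{i-1}/\alpha_i$ for $i\ge2$. Put
$$W_i=\operatorname{span}(s_0,\dots,s_i),\qquad E_i=\{j:\ s_i(j)\ge s_i(r)\}.$$

We first claim that every vector of $W_i$ is within distance $N+i$, in the maximum norm, of an integer vector of $W_i$. This is clear for $i=0$. For $i\ge1$, write the vector as $w+ts_i$ with $w\in W_{i-1}$. Adding the integer vector $\lfloor t\rfloor\zeta_i\in W_i$ turns it into $w'+(t-\lfloor t\rfloor)s_i$ with $w'\in W_{i-1}$. The second term has norm less than 1, so the claim follows by induction.

Next we count the possibilities for $(W_i,E_i)$ when $W_{i-1}$ is given. By the claim, $A_is_{i-1}$ differs by an integer vector from some $w\in W_{i-1}$ with $\|w\|_\infty\le2N$. Hence $s_i=w-\lfloor w\rfloor$, and
$$W_i=W_{i-1}+\mathbb R\lfloor w\rfloor,\qquad E_i=\{j:\ w_j-w_r\ge\lfloor w_j\rfloor-\lfloor w_r\rfloor\}.$$
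Both are determined by the signs of $w_j-l$ and $w_j-w_r-l$ for the integers $|l|\le4N$. These are fewer than $16N^2$ affine functions on $W_{i-1}$, which has dimension at most $i$. So there are at most $(4N)^{2i}$ possibilities. Altogether there are at most $(4N)^{n(n+1)}$ sequences $(W_i,E_i)_{i=1}^n$.

Fix one such sequence. The sets $E_i$ determine which of $I_0,\dots,I_n$ contains each $j/N$. On each of these $n+1$ classes, (1) expresses $\pi$ as a linear combination of $s_1$, $s_n$, the $\zeta_i$ and the all-ones vector $\mathbf 1$. Thus on each class $\pi$ agrees with a vector of $W_n+\mathbb R\mathbf 1$. It follows that $\pi$ lies in a subspace $L$ that depends only on the sequence, with $\dim L\le(n+1)(n+2)$.

The polytope $\Pi$ is defined by at most $N^2$ constraints. A vertex of $\Pi$ lying in $L$ is the only point of $L$ that satisfies a suitable set of $\dim L$ of them with equality. So $L$ contains at most $N^{2(n+1)(n+2)}$ vertices. Multiplying the two counts proves the theorem. □

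Combining Theorems 3 and 4 gives our main result.

**Theorem 5.** *Fix $\varepsilon>0$. The following hold for all sufficiently large $N$, uniformly in $0<r<N$.*

*(a) If $11\le n\le N^{1/2-\varepsilon}$, then $|\mathcal F_n(N,r)|=N^{\Theta(n^2)}$, with constants depending only on $\varepsilon$.*

*(b) If $n\ge\sqrt N/10+6$, then $|\mathcal F_n(N,r)|\ge2^{N/1250-O(\sqrt N)}$.*

*(c) There is an absolute constant $\eta>0$ such that, for $n$ as in (b), only a fraction $2^{-\Omega(N)}$ of the facets in $\mathcal F_n(N,r)$ can be generated with at most $\eta\sqrt{N/\log N}$ steps.*

**Proof.** For (a), take $p=\lfloor(n-6)/5\rfloor\ge n/15$. For large $N$ we have $p\le q/5$ and $\lfloor q/p\rfloor-1\ge N^{\varepsilon/2}$. Theorem 3 gives the lower bound and Theorem 4 the upper bound.

For (b), take $p=\lfloor q/5\rfloor$. Then $5p+6\le n$, and Theorem 3 gives at least $4^{p^2}$ facets.

For (c), choose $\eta$ so small that the bound of Theorem 4 for $\lfloor\eta\sqrt{N/\log N}\rfloor$ steps is at most $2^{N/2500}$, and compare with (b). □

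## 5. Concluding remarks

Although the facets $\pi^\omega$ are restrictions of two-slope functions, their linear interpolations have at least $2p$ slopes. Indeed, for $1\le m\le2p$ the points $(m-1,1,0,0)$ and $(m-1,1,1,0)$ correspond to consecutive group elements and are low at stage $2m-1$. By (9), their values of $G_0$ differ by $\lambda_0+\lambda_2+\dots+\lambda_{2m-2}$, which increases strictly with $m$.

Two questions remain open. First, the number of steps needed to reach $2^{\Omega(N)}$ facets is determined here only up to a factor $O(\sqrt{\log N})$. Second, Theorem 5(c) shows that the sequence $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ cannot become constant before $\Omega(\sqrt{N/\log N})$ steps, but we do not know whether it continues to grow well beyond $\sqrt N$ steps.
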